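# The Rate-Distortion Risk via Exponential Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal is to be estimated from data that were compressed without regard to the estimation task. Kipnis, Rini and Goldsmith compared the resulting risk with the rate-distortion (RD) risk, in which the channel achieving the RD function replaces the compressor. Their equivalence theorems concern codes that attain the RD function and whose output distributions approach the optimal one in normalized relative entropy. For the same codes, we give a short, self-contained proof that uses one change of measure and no optimal transport.

For discrete memoryless models with bounded loss, we obtain the equivalence for symbol-by-symbol estimators, and the converse for all block estimators with no Lipschitz condition. For Gaussian data with bounded covariance, quadratic distortion and uniformly Lipschitz estimators, we show that the realized losses are close in mean square. This gives the equivalence of the root risks, and of the risks themselves when they are bounded. We also recover the general bound of those authors, under their transportation hypothesis, for loss exponent $p=1$, and prove a corrected version for $1<p\le 2$. Counterexamples show that the boundedness condition, the correction and the restriction $p\le2$ are all needed.

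**Index Terms.** Source coding; compress and estimate; good rate-distortion codes; information projection; change of measure.

## I. Introduction

Data are often stored at a limited bitrate long before anyone decides what to infer from them. The compressor then aims to reproduce the data $Y^n$, and an estimator $\phi$ of the signal $\theta$ is later applied to the reproduction $Z^n$. The risk of this *compress-and-estimate* (CE) scheme depends on the code, which is usually too complicated to analyze directly.

Kipnis, Rini and Goldsmith [1] replace $Z^n$ by the output $Z^{*n}$ of the channel that achieves the RD function of the data. They call the risk of $\phi(Z^{*n})$ the *RD risk*. Their two theorems, one for discrete memoryless data and one for Gaussian data, give conditions under which it describes the CE risk. In this paper we simplify the proof of these theorems.

### Couplings vs. Exponential Moments

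The proof in [1] shows that $Z^n$ and $Z^{*n}$ can be coupled so as to be close. It bounds a relative entropy using an identity of Kostina and Verdú [2]. It turns this into a bound on a conditional Wasserstein distance, using the inequality of Marton [3] or an extension of that of Talagrand [4]. It then uses the continuity of the risk in this distance.

We work with the loss, which is a single real random variable. The minimality of the RD-achieving channel alone gives
$$\mathbb E\,g(\theta,Y^n,Z^n)\le n\epsilon_n+\ln \mathbb E\,e^{g(\theta,Y^n,Z^{*n})}$$
for every measurable $g$ bounded below, where $\epsilon_n\to0$ under the assumptions of [1]. Each theorem follows from a choice of $g$. In the discrete case $g$ is a multiple of the loss, and the exponential moment is bounded by a product of scalar terms. In the Gaussian case $g$ is a multiple of the squared deviation of the loss from its conditional mean.

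### Example: White Gaussian Data

Let $Y^n\sim\mathcal N(0,I_n)$, with target mean squared error $1/2$. Then $Z^{*n}=(Y^n+G)/2$, where $G$ is standard normal. If $G$ is drawn independently of everything else, the mean squared distance per coordinate between $Z^n$ and $Z^{*n}$ is at least $1/4$. This coupling is of no use to a transport argument, but it suffices for ours.

Indeed, let $\phi$ be $L$-Lipschitz in the normalized Euclidean distance. The loss of $\phi(Z^{*n})$ is an $L/(2\sqrt n)$-Lipschitz function of $G$, so it is close to a function of $(\theta,Y^n)$ outside an exponentially unlikely event. When $\epsilon_n\to0$, the inequality above keeps this event unlikely under the code. Both losses are therefore close to the same function of $(\theta,Y^n)$.

### Related Works

Single-letter CE coding theorems for iid sources appeared in [5]. For finite alphabets, the limiting risk of a symbol-by-symbol estimator can also be read off from the empirical distribution of a good code [6], [7], with no assumption on its output distribution. See [8] for a recent application to denoising. These empirical results concern windows of fixed length. Schieler and Cuff [9] and Kostina and Verdú [2] approximate the backward channel of a good code over the whole block. Our converse follows their viewpoint in conditioning on the reproduction. Kipnis and Reeves [10] treat random spherical codes by a coupling.

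The closest precedent for our method is the work of Polyanskiy and Verdú [11], who combine a relative entropy bound with concentration to evaluate functions of the output of a good *channel* code. Our ingredients are classical. The relative entropy bound in Lemma 1, which [1] derives from [2], is an instance of Csiszár's Pythagorean inequality [12], and we prove it by the mixture argument of [12], [13]. The change of measure is the elementary half of the Donsker–Varadhan formula [14]. The moment bounds are due to Hoeffding [15] and to Maurey and Pisier [16]. We include their short proofs.

Exponential moment bounds for Lipschitz functions are dual to transportation inequalities for $W_1$ [17], but our proof needs less than a dual version of [1] would. The discrete theorem uses no concentration inequality for general Lipschitz functions, and the Gaussian theorem uses no inequality for $W_2$.

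### Contributions

We prove the two theorems of [1] without the identity of [2], the inequalities of [3], [4], or the Wasserstein distance. The absolute continuity assumption of [1] is not needed. The discrete converse extends from Lipschitz estimators to all estimators, and the Gaussian conclusion extends from risks to realized losses.

Two statements in [1] are false as printed, and we prove corrected forms.

- The Gaussian theorem [1, Sec. V] asserts that the difference of the risks vanishes. The argument given there shows that the difference of their square roots vanishes. We prove the latter under the same hypotheses, and the former when the RD risks are bounded.
- The general lemma [1, Sec. III-C] uses the mean of a transportation constant for every loss exponent $p\ge1$. This is correct for $p=1$. For $1<p\le2$ the mean must be replaced by an $L^{p/(2-p)}$ norm, and for $p>2$ even the supremum is insufficient. Proposition 2 covers both cases in which [1] applies the lemma.

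### Paper Organization

Section II sets up the problem, and Section III gives the preliminary results. Sections IV and V treat the discrete and Gaussian settings, and Section VI concludes. The complete proof of the two theorems consists of Proposition 1 and Appendices A–C. Appendix D proves the general bound, and Appendix E gives the counterexamples.

### Notation

Logarithms are natural and rates are in nats. We write $|x|$ for the Euclidean norm, $\|\Sigma\|$ for the operator norm, $\|X\|_p$ for the $L^p$ norm of a random variable, and $D(\cdot\|\cdot)$ for relative entropy. All functions are measurable. In proofs we omit the superscript $n$.

## II. Problem Formulation

The signal $\theta\in\Theta$ and the data $Y^n\in\mathcal Y^n$ have a given joint distribution. A fixed parameter corresponds to a point mass prior. The reproduction lies in $\mathcal Z^n$, and the metric spaces $(\Theta,\rho)$ and $(\mathcal Z^n,\nu)$ are Polish.

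### A. Compression Setup

A code of rate $R_n$ maps $Y^n$ to one of $e^{nR_n}$ messages, and maps the message to $Z^n$. The two maps may use private or shared randomness independent of $(\theta,Y^n)$. Thus $\theta\to Y^n\to Z^n$ is a Markov chain and $I(Y^n;Z^n)\le nR_n$.

### B. Rate-Distortion Setup

Fix a distortion measure $d\ge0$ and a level $D_y$. A distribution on $\mathcal Y^n\times\mathcal Z^n$ is *admissible* if its first marginal is $P_{Y^n}$ and its expected distortion is at most $nD_y$. A code is admissible if the distribution it induces is admissible.

Let $\mathcal R_n$ be the infimum of the mutual information over admissible distributions, and let $R(D_y)=\inf_n\mathcal R_n/n$. A sequence of admissible codes is *good* if $R_n\to R(D_y)$. We keep the labels of [1] for the assumptions.

**Assumption A-RD.** The infimum $\mathcal R_n$ is attained by a unique distribution $P_{Y^nZ^{*n}}$.

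**Assumption A-C2.** $\frac1nD(P_{Z^n}\|P_{Z^{*n}})\to0$.

Assumption A-RD is in force throughout. Uniqueness serves only to identify the minimizer in the special cases below. We do not impose Assumption A-C1 of [1], which requires $P_{Z^n|Y^n=y^n}\ll P_{Z^{*n}|Y^n=y^n}$ for almost every $y^n$.

For an admissible code, put
$$\epsilon_n=R_n-\frac{\mathcal R_n}{n}+\frac1nD(P_{Z^n}\|P_{Z^{*n}}).$$
Then
$$0\le\epsilon_n\le R_n-R(D_y)+\frac1nD(P_{Z^n}\|P_{Z^{*n}}).\tag{1}$$
The right side is the quantity appearing in the bounds of [1]. In particular, $\epsilon_n\to0$ for good codes satisfying A-C2. We assume $\epsilon_n<\infty$, since otherwise our bounds are vacuous.

### C. The Rate-Distortion Risk

Let $\theta\to Y^n\to Z^{*n}$ be a Markov chain. For $\phi:\mathcal Z^n\to\Theta$ and $p\ge1$, the CE and RD risks are
$$D^{\mathsf{CE}}_\phi=\mathbb E\,\rho^p(\theta,\phi(Z^n)),\qquad D^*_\phi=\mathbb E\,\rho^p(\theta,\phi(Z^{*n})).$$

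### D. Special Case I: Discrete Memoryless Setting

Here $\Theta=\Theta_1^n$, the pairs $(\theta_i,Y_i)$ are iid, $\mathcal Z$ is countable, and $d$ is additive. We take $p=1$ and
$$\rho(\theta^n,\hat\theta^n)=\frac1n\sum_{i=1}^n\rho(\theta_i,\hat\theta_i),\qquad 0\le\rho\le M.$$
As in [1], the RD-achieving distribution is the product of the single-letter one [18, Ch. 10], so the triples $(\theta_i,Y_i,Z_i^*)$ are iid. The smallest RD risk of any estimator, called the *Bayes RD risk*, is therefore
$$D^*=\inf_{\psi:\mathcal Z\to\Theta_1}\mathbb E\,\rho(\theta_1,\psi(Z_1^*)).$$

### E. Special Case II: Quadratic Gaussian Setting

Here $Y^n\sim\mathcal N(\mu^n,\Sigma_n)$, $d(y,z)=|y-z|^2$, $\nu(z,z')=|z-z'|/\sqrt n$, and $p=2$. As in [1], the RD-achieving distribution is given by reverse waterfilling [18, Ch. 10]. We need only its form
$$Y^n=Z^{*n}+V^n,\tag{2}$$
where $Z^{*n}$ and $V^n$ are independent, possibly degenerate, Gaussian vectors.

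## III. Exponential Moments and Preliminary Results

### A. Change of Measure

The next lemma is the only property of codes that we use. Its proof is in Appendix A.

**Lemma 1.** *Every admissible code satisfies*
$$D(P_{Y^nZ^n}\|P_{Y^nZ^{*n}})\le n\epsilon_n.\tag{3}$$
*Consequently, for every function $g$ bounded below,*
$$\mathbb E\,g(\theta,Y^n,Z^n)\le n\epsilon_n+\ln\mathbb E\,e^{g(\theta,Y^n,Z^{*n})}.\tag{4}$$

By (3), Assumption A-C1 holds automatically when $\epsilon_n$ is finite.

### B. A Gaussian Moment Bound

**Proposition 1** (Maurey–Pisier [16]). *Let $G$ be a standard normal vector of any dimension, and let $f$ be a real $K$-Lipschitz function in the Euclidean norm, with $K>0$. Then*
$$\mathbb E\exp\left(\frac{(f(G)-\mathbb Ef(G))^2}{8K^2}\right)\le2.$$

*Proof.* By mollification and Fatou's lemma, we may assume that $f$ is smooth with $|\nabla f|\le K$. Let $G'$ be an independent copy of $G$. For each $t$, the vectors $G_t=G\sin t+G'\cos t$ and $\dot G_t=G\cos t-G'\sin t$ are independent and standard normal. Also,
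$$f(G)-f(G')=\int_0^{\pi/2}\langle\nabla f(G_t),\dot G_t\rangle\,dt.$$
Apply Jensen's inequality to $\Psi(x)=e^{x^2/(8K^2)}$, first in $G'$ and then in $t$:
$$\mathbb E\Psi\big(f(G)-\mathbb Ef(G)\big)\le\frac2\pi\int_0^{\pi/2}\mathbb E\Psi\Big(\frac\pi2\langle\nabla f(G_t),\dot G_t\rangle\Big)\,dt.$$
Given $G_t$, the inner product is centered normal with variance at most $K^2$. The right side is therefore at most $(1-\pi^2/16)^{-1/2}<2$. ∎

### C. A General Bound on the RD Risk

The general lemma of [1] takes a transportation inequality as its hypothesis. We derive it from (3) for completeness, and do not use it in Sections IV and V.

Let $W_p(P,Q)$ be the infimum of $\|\nu(U,U')\|_p$ over couplings of $U\sim P$ and $U'\sim Q$. Say that $Q$ is $\mathsf{TC}_p(c)$ if $W_p(P,Q)\le\sqrt{2cD(P\|Q)}$ for all $P$.

**Proposition 2.** *Let $1\le p\le2$ and $q=p/(2-p)\in[1,\infty]$. Suppose that $P_{Z^{*n}|Y^n=y^n}$ is $\mathsf{TC}_p(c(y^n))$ for almost every $y^n$. For every admissible code and every $L$-Lipschitz $\phi$ with finite CE and RD risks,*
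$$\left|(D^{\mathsf{CE}}_\phi)^{1/p}-(D^*_\phi)^{1/p}\right|\le L\sqrt{2n\,\|c(Y^n)\|_q\,\epsilon_n}.\tag{5}$$

The proof is in Appendix D. Together with (1), this gives the bound of [1, Sec. III-C] when $p=1$, and also when $p\le2$ and $c$ is constant. Appendix E shows that $q$ cannot be lowered and that no $q$ works for $p>2$.

## IV. Discrete Memoryless Setting

Taking $g$ in (4) proportional to the loss gives the following result. The proof is in Appendix B.

**Theorem 1.** *Consider an admissible code in the discrete memoryless setting.*

*(i) For every $\phi:\mathcal Z\to\Theta_1$, applied symbol by symbol,*
$$|D^{\mathsf{CE}}_\phi-D^*_\phi|\le M\sqrt{\epsilon_n/2}.$$

*(ii) For every $\phi_n:\mathcal Z^n\to\Theta_1^n$,*
$$D^{\mathsf{CE}}_{\phi_n}\ge D^*-M\sqrt{\epsilon_n/2}.$$

*Hence, for good codes satisfying A-C2, we have $D^{\mathsf{CE}}_\phi\to\mathbb E\rho(\theta_1,\phi(Z_1^*))$ in (i), and this limit is $D^*$ when $\phi$ is a Bayes estimator. For the same codes, $\liminf_nD^{\mathsf{CE}}_{\phi_n}\ge D^*$ for every sequence of estimators.*

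### A. Discussion

Theorem 1 contains both parts of the theorem in [1, Sec. IV]. The converse there requires uniformly bounded Lipschitz constants, because its proof conditions on the data and moves the reproduction. We condition on the reproduction. Every estimator is then a constant, so its regularity plays no role. In particular, the converse covers the exact Bayes estimator of $\theta^n$ from the whole block $Z^n$.

## V. Quadratic Gaussian Setting

Combining (4) with Proposition 1 gives the following result. The proof is in Appendix C.

**Theorem 2.** *Consider an admissible code in the quadratic Gaussian setting and an $L$-Lipschitz estimator $\phi$. However $Z^n$ and $Z^{*n}$ are coupled given $(\theta,Y^n)$,*
$$\big\|\rho(\theta,\phi(Z^n))-\rho(\theta,\phi(Z^{*n}))\big\|_2\le L\sqrt{2\|\Sigma_n\|}\left(\sqrt{\epsilon_n}+\frac2{\sqrt n}\right).\tag{6}$$
*Suppose further that the codes are good and satisfy A-C2, and that $\limsup_n\|\Sigma_n\|<\infty$. If the estimators $\phi_n$ have finite CE risks and uniformly bounded Lipschitz constants, then*
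$$\sqrt{D^{\mathsf{CE}}_{\phi_n}}-\sqrt{D^*_{\phi_n}}\to0.\tag{7}$$
*If also $\limsup_nD^*_{\phi_n}<\infty$, then $D^{\mathsf{CE}}_{\phi_n}-D^*_{\phi_n}\to0$.*

### A. Discussion

When the right side of (6) is small, an independent simulation of the RD-achieving channel on the same data predicts the loss actually incurred with the code. Directions that receive zero rate in waterfilling need no separate treatment.

The term $2/\sqrt n$ disappears if only the root risks are compared. The remark in Appendix C shows that, for finite risks,
$$\Big|\sqrt{D^{\mathsf{CE}}_\phi}-\sqrt{D^*_\phi}\Big|\le L\sqrt{2\|\Sigma_n\|\,\epsilon_n}.\tag{8}$$
This recovers the finite-blocklength bound of [1, App. E] with no loss in the constant.

## VI. Conclusions

The RD-achieving distribution minimizes a relative entropy over a convex set that contains every admissible code. This bounds expectations under the code by exponential moments under the RD-achieving distribution. Independence evaluates these moments in the discrete memoryless setting, and a rotation does so in the quadratic Gaussian setting. Our limit statements retain Assumption A-C2, and we have not addressed how far it can be weakened.

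## Appendix A: Proof of Lemma 1

Let $P=P_{YZ}$, $Q=P_{YZ^*}$ and $\Pi=P_Y\times P_{Z^*}$. If $S$ is admissible, with mutual information $I(S)$ and second marginal $S_Z$, the chain rule gives
$$D(S\|\Pi)=I(S)+D(S_Z\|P_{Z^*})\ge\mathcal R_n.$$
The same identity gives $D(Q\|\Pi)=\mathcal R_n$ and $D(P\|\Pi)\le\mathcal R_n+n\epsilon_n<\infty$.

Let $a$ and $b$ be the densities of $P$ and $Q$ with respect to $\Pi$. For $0<t<1$, the mixture with density $h_t=ta+(1-t)b$ is admissible. Therefore
$$\mathcal R_n\le\int h_t\ln h_t\,d\Pi=t\,\mathbb E_P\ln h_t+(1-t)\,\mathbb E_Q\ln h_t\le t\,\mathbb E_P\ln h_t+(1-t)\mathcal R_n.$$
The integral may be split because $h_t\ge ta$ and $h_t\ge(1-t)b$ make the negative parts integrable. The last step is Jensen's inequality, $\mathbb E_Q\ln(h_t/b)\le0$.

It follows that $\mathbb E_P\ln h_t\ge\mathcal R_n$, and so $\mathbb E_P\ln(a/h_t)\le n\epsilon_n$. Since $\ln(a/h_t)\ge-b/a$ and $\mathbb E_P[b/a]\le1$, Fatou's lemma applies as $t\downarrow0$. It gives $\mathbb E_P\ln(a/b)\le n\epsilon_n$, which is (3).

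Now attach $\theta$ to $P$, $Q$ and $\Pi$ through the same kernel $P_{\theta|Y}$. The densities are unchanged. For bounded $g$, Jensen's inequality gives
$$\mathbb E_Pg-D(P\|Q)=\mathbb E_P\ln(e^gb/a)\le\ln\mathbb E_Qe^g.$$
For $g$ bounded below, apply this to $\min\{g,k\}$ and let $k\to\infty$. ∎

## Appendix B: Proof of Theorem 1

For $X\in[0,M]$ and real $s$, Hoeffding's lemma [15] states that
$$\ln\mathbb Ee^{sX}\le s\,\mathbb EX+s^2M^2/8.\tag{9}$$
It holds because the second derivative of the left side is the variance of a distribution on $[0,M]$, which is at most $M^2/4$.

(i) Take $g=\pm s\sum_i\rho(\theta_i,\phi(z_i))$ with $s>0$. Under the RD-achieving distribution the summands are iid. Dividing (4) by $ns$ and using (9), we get
$$\pm\big(D^{\mathsf{CE}}_\phi-D^*_\phi\big)\le\frac{\epsilon_n}s+\frac{sM^2}8.$$
The infimum of the right side over $s>0$ is $M\sqrt{\epsilon_n/2}$.

(ii) Take $g=-s\sum_i\rho(\theta_i,[\phi_n(z)]_i)$ with $s>0$. For each letter $u$ of positive probability, put
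$$w(u)=\sup_{t\in\Theta_1}\mathbb E\big[e^{-s\rho(\theta_1,t)}\,\big|\,Z_1^*=u\big].$$
Given $Z^*=z$, the estimates are constants, and the $\theta_i$ are independent with distributions $P_{\theta_1|Z_1^*=z_i}$. Hence
$$\mathbb Ee^{g(\theta,Y,Z^*)}\le\mathbb E\prod_{i=1}^n w(Z_i^*)=\big(\mathbb Ew(Z_1^*)\big)^n.$$
Since $\mathcal Z$ is countable, we may choose a near-maximizer $t=\psi(u)$ for each $u$. Together with (9), this gives
$$\mathbb Ew(Z_1^*)=\sup_\psi\mathbb Ee^{-s\rho(\theta_1,\psi(Z_1^*))}\le e^{-sD^*+s^2M^2/8}.$$
By (4), $D^*-D^{\mathsf{CE}}_{\phi_n}\le\epsilon_n/s+sM^2/8$, and we optimize over $s$ as before. The limits follow from (1). ∎

## Appendix C: Proof of Theorem 2

By (2), we may write $Z^*=\mathbb E[Z^*|Y]+BG$, where $G$ is standard normal and independent of $(\theta,Y)$, and
$$BB^\top=\operatorname{Cov}(Z^*|Y)\preceq\operatorname{Cov}(Z^*-Y/2)=\tfrac14\operatorname{Cov}(Z^*-V)=\tfrac14\Sigma_n.$$
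Put
$$F(\theta,z)=\rho(\theta,\phi(z)),\qquad m(\theta,Y)=\mathbb E[F(\theta,Z^*)\,|\,\theta,Y],\qquad K=L\sqrt{\|\Sigma_n\|/(4n)}.$$
We may assume $K>0$. For fixed $(\theta,Y)$, the loss $F(\theta,Z^*)$ is a $K$-Lipschitz function of $G$. In particular, $m$ is finite.

Take $g=(F-m)^2/(8K^2)$. Proposition 1 gives $\mathbb Ee^{g(\theta,Y,Z^*)}\le2$. By (4) and by Jensen's inequality, respectively,
$$\|F(\theta,Z)-m\|_2^2\le8K^2(n\epsilon_n+\ln2),\qquad\|F(\theta,Z^*)-m\|_2^2\le8K^2\ln2.$$
The triangle inequality now gives
$$\|F(\theta,Z)-F(\theta,Z^*)\|_2\le\sqrt8\,K\big(\sqrt{n\epsilon_n}+2\big),$$
which is (6).

The root risks are the $L^2$ norms of the two losses. If one is finite, then so is the other, and they differ by at most the right side of (6). This proves (7). Multiplying (7) by the sum of the root risks proves the last assertion. ∎

*Remark.* To obtain (8), we use independent copies, in the spirit of Gozlan [19]. Repeat the proof for $k$ copies of the system, with $F=\big(\sum_{j\le k}\rho^2(\theta^{(j)},\phi(z^{(j)}))\big)^{1/2}$. This is still $K$-Lipschitz in $(G^{(1)},\dots,G^{(k)})$. Relative entropy is additive, so (3), and hence (4), hold with $kn\epsilon_n$. Both $L^2$ norms are multiplied by $\sqrt k$. Thus
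$$\sqrt k\,\Big|\sqrt{D^{\mathsf{CE}}_\phi}-\sqrt{D^*_\phi}\Big|\le\sqrt8\,K\big(\sqrt{kn\epsilon_n}+2\big).$$
Divide by $\sqrt k$ and let $k\to\infty$.

## Appendix D: Proof of Proposition 2

Put $\delta(y)=D(P_{Z|Y=y}\|P_{Z^*|Y=y})$, so that $\mathbb E\delta(Y)\le n\epsilon_n$ by (3). Let $u(\theta,y)$ and $u^*(\theta,y)$ be the $L^p$ norms of the $L$-Lipschitz function $z\mapsto\rho(\theta,\phi(z))$ under these two conditional distributions. Minkowski's inequality, applied to each coupling, gives
$$|u-u^*|\le L\,W_p(P_{Z|Y=y},P_{Z^*|Y=y})\le L\sqrt{2c(y)\delta(y)}.$$
The left side of (5) equals $\big|\|u\|_p-\|u^*\|_p\big|$, which is at most $\|u-u^*\|_p$. Since $1/p=1/(2q)+1/2$, Hölder's inequality bounds this by $L\sqrt{2\|c(Y)\|_q\,\mathbb E\delta(Y)}$. ∎

## Appendix E: Necessity of the Corrections

### 1) Unbounded risks in the Gaussian setting

Let $Y\sim\mathcal N(0,I_n)$ and $D_y=1/2$. Then $R(D_y)=\frac12\ln2$ and $Z^*\sim\mathcal N(0,I_n/2)$. We use a variant of Sakrison's spherical code [20]. From a shared codebook of independent uniform unit vectors, the encoder picks the vector $U$ with the largest inner product with $Y$. The decoder outputs $Z=\sqrt{a_n}\,\chi U$, where $a_n=1/2+1/n$ and $\chi$ is the norm of an independent standard normal vector in $\mathbb R^n$.

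By symmetry, $Z\sim\mathcal N(0,a_nI_n)$, so A-C2 holds. Given $Y$, the output has a density, so A-C1 holds.

For fixed $0<\tau<1$, a spherical cap of cosine $\tau$ has probability $(1-\tau^2)^{n/2+o(n)}$. At any fixed rate above $\frac12\ln2$, the cosine between $Y$ and $U$ therefore exceeds some $\tau>1/\sqrt2$ with probability tending to one. The distortion per coordinate then has limit superior at most $3/2-\sqrt2\,\tau<1/2$. Letting the rate decrease to $\frac12\ln2$ slowly enough gives a good sequence of codes.

Take $\theta=0\in\mathbb R$ and the $1$-Lipschitz estimators $\phi_n(z)=n^2+|z|/\sqrt n$. All risks are finite, and the hypotheses of the theorem in [1, Sec. V] hold. However,
$$D^{\mathsf{CE}}_{\phi_n}-D^*_{\phi_n}=2n^2\big(\sqrt{a_n}-\sqrt{1/2}\big)\frac{\mathbb E\chi}{\sqrt n}+\frac1n\to\infty.$$

### 2) The exponent in the general bound

Take $n=1$ and an integer $N\ge5$. Let $\mathcal Y=\mathcal Z$ consist of a circle of circumference one, with the arc metric, and $N-4$ isolated points at distance one from all other points. Give each isolated point mass $1/N$, and spread mass $4/N$ uniformly on the circle. Set $r=1/\pi$, $d(y,z)=\mathbf 1\{\nu(y,z)>r\}$ and $D_y=0$. For the iid extension with additive distortion, $R(0)=\mathcal R_1$.

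Under an admissible distribution, $P_{Y|Z=z}$ is supported in the ball of radius $r$ about $z$. Its relative entropy to $P_Y$ is at least minus the logarithm of the mass of that ball. Hence
$$I(Y;Z)\ge\ln N-\frac4N\ln(8r).$$
Equality holds exactly when, on the circle, $Y=Z+V$ with $V$ uniform on $[-r,r]$ and independent of $Z$. The Fourier coefficients $\sin(2k)/(2k)$ of $V$ never vanish, so this forces $Z$ to be uniform there. That choice attains the bound, and A-RD holds.

For $y$ on the circle, $P_{Z^*|Y=y}$ is uniform on an arc of length $2r<1$. The monotone coupling with any absolutely continuous distribution on that arc moves points by at most $2r$ times the total variation distance. By Pinsker's inequality, we may take $c(y)=1/4$ for every $p$. At an isolated point the conditional distribution is a point mass, and we may take $c(y)=1/N$. Thus $\|c(Y)\|_q=O(N^{-1/q})$ for $1\le q\le\infty$.

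Use $N$ messages, one for each isolated point and one for each quarter of the circle. Isolated points are reproduced exactly. For a quarter, the decoder outputs a uniform point in its first half. Since $1/4<r$, this code is admissible and satisfies A-C1. Also $D(P_Z\|P_{Z^*})=(4/N)\ln2$, so $\epsilon_1=(4/N)\ln(16r)$.

Let $\theta=0\in\mathbb R$, and let $\phi(z)$ be the distance from $z$ to the support of $P_Z$. Then $L=1$, $D^{\mathsf{CE}}_\phi=0$ and $D^*_\phi=C_p/N$, where $C_p>0$ does not depend on $N$. The left side of (5) is of order $N^{-1/p}$, while the right side is $O(N^{-(1+1/q)/2})$.

The bound therefore fails for large $N$ whenever $2/p<1+1/q$. This includes every $p>1$ with $q=1$, which is the statement in [1]. It also includes every $q<p/(2-p)$ when $p\le2$, and every $q$ when $p>2$.
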